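\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MDL}{\mathit{MDL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the PAC-learning gains\\ of Turing machines over circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learner that selects the shortest consistent hypothesis can need far fewer examples when its hypotheses are programs than when they are circuits or neural networks. Pinon, Jungers and Delvenne bounded this gain and related its growth to open problems in Circuit Complexity.

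We give a short, elementary and self-contained proof of their whole comparison. It needs no hardness amplification theorem, no average-case lower bound for the polynomial hierarchy, and no case analysis on program lengths. Three of the bounds improve as a result. In a separate complement, we show that the gains of polynomial-time machines are superlinear without any assumption.
\end{abstract}

\section{Introduction}
The number of examples that a learner needs depends on the language in which it writes its hypotheses. \citet{pjd} measured this dependence for the minimum description length (MDL) principle, with Turing machines on one side and Boolean circuits or finite-precision Artificial Neural Networks (ANNs) on the other. This work gives a simpler proof of their comparison.

We first recall the result and its original proof, and then the earlier ideas on which the new proof draws.

\paragraph{The comparison of Turing machines and circuits}
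The main result of \citet{pjd} is stated in seven parts, their Theorems 11 to 17. The gain of unrestricted machines is exponential in the input-size, and the gain of polynomial-time machines is at least nearly linear. The classical PAC bound can certify only a polynomial gain for the latter, and only a constant gain for circuits. Certifying a superlinear gain would prove a superlinear circuit lower bound for $\mathbf{P}$. Finally, the gain is superlinear if $\mathbf{P}=\mathbf{NP}$, or if $\mathbf{E}$ needs circuits of exponential size.

The original proof is the only one that we know of. All its lower bounds on the gain fit the data with a decision tree and compile the tree into a circuit of linear size. The two conditional bounds also import two substantial theorems: the average-case lower bound of \citet{psv}, and the worst-case to average-case reduction for $\mathbf{E}$, which rests on locally decodable codes \citep{ab}. The longest argument, which derives the circuit lower bound, extracts subsequences of functions and sorts them by the growth rate of their description-lengths.

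\paragraph{Hard targets and hard distributions}
The gain is a supremum over targets and distributions, so both can be chosen to suit the learner. \citet{solo} made the no-free-lunch argument effective by letting the target simulate a computable learner. \citet{ehkv} obtained sample lower bounds from a distribution with one heavy point and many light ones. Boosting \citep{schapire,fs} and the minimax theorem \citep[Theorem 6]{ly} show that a function which is hard for circuits in the worst case is hard on average under \emph{some} distribution. This is much easier than obtaining hardness under the uniform distribution, and it is all that the comparison requires.

\paragraph{Aims and conventions}
We prove all seven parts, in the original model and for the original ranges of parameters. We use no lemma of \citet{pjd} and cite no theorem about circuits in place of a proof. The tools are classical and are credited where they are used. Our contribution is to show that they replace the machinery listed above.

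The shorter arguments also give more. The bound $\Omega(2^n/n)$ becomes $\Theta(2^n)$, and the bound $\Omega(n^{1-\gamma})$ becomes $\Omega(n)$. The polynomial upper bound now holds for the gain itself, where it was known only for the certified gain.

\paragraph{Outline}
Sections \ref{sec:background} and \ref{sec:gains} fix the model and the two measures of gain. Section \ref{sec:main} states the theorems and says what changes in each proof. The complete proof is Appendix \ref{app:main}. Appendix \ref{app:extra} contains a complement on which nothing else depends.

\section{Background}\label{sec:background}
The definitions of this section and the next are those of \citet{pjd}.

\subsection{Learning problems}
Let $\B=\{0,1\}$ and let $H^n$ be the set of functions $\B^n\to\B$. A \emph{learning problem} is a pair $(f,\cP)$, with $f\in H^n$ and $\cP$ a distribution on $\B^n$. A \emph{dataset} of size $m$ consists of $m$ independent examples $(x,f(x))$ with $x\sim\cP$. The \emph{error} of a hypothesis $\hat f$ is $\Pr_{x\sim\cP}[\hat f(x)\ne f(x)]$.

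Throughout, $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and $c,d\in\mathbb{N}^+$. A learner \emph{succeeds} when its output has error at most $\epsilon$. Implicit constants may depend on the fixed parameters, but never on $n$ or on the learning problem.

\subsection{Interpreters}
An \emph{interpreter} is a Turing machine $\varphi$ that maps a description $h\in\B^*$ and an input $x\in\B^n$ to a value $\varphi(h,x)\in\B\cup\{\bot\}$. For $f\in H^n$, we write $\abs{f}_\varphi$ for the least length of an $h$ such that $\varphi(h,\cdot)=f$ on $\B^n$.
\begin{itemize}
\item \textbf{Universal machine $\U$.} For a prefix-free encoding $E$ of two-input machines, $\U([E(T),u],x)=T(u,x)$.

\item \textbf{Polynomial-time universal machine $\U^c$.} This fixed multi-tape machine runs the same simulation under a clock of $n^c$ steps, and so halts in time $O(n^c)$ on every description. Simulating $t$ steps of a fixed machine uses $O(t\log t)$ steps of the clock.

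\item \textbf{Circuit interpreter $\C$.} Circuits have binary AND and OR gates and unary NOT gates. Their \emph{size} is their number of vertices, inputs included. A description lists, for each vertex, either its variable or its operation and the indices of its parents. For given $n$, its length is a strictly increasing function of the size $s$, and is $O(s\log(n+s))$. We write $s(f)$ for the least size of a circuit computing $f$. The two constants cost $O(1)$ vertices, as $x_1\wedge\neg x_1$ and $x_1\vee\neg x_1$.

\item \textbf{ANN interpreter.} Networks are described in the same way, with gates from a fixed finite set of finite-precision operators that can express AND, OR and NOT. Networks and circuits simulate each other gate by gate, with a constant factor in size. All our proofs therefore apply with this interpreter in place of $\C$.
\end{itemize}

\subsection{The MDL principle}
The learner $\MDL^\varphi$ selects a shortest description that defines a function in $H^n$ and fits the dataset. In particular, $\MDL^\C$ selects a smallest consistent circuit. Following \citet{pjd}, we take this learner to be computable, and any time limit on $\U$ to be sufficiently large. Only Theorem \ref{thm:exp} uses the computability of the rule that breaks ties, and a remark after its proof covers arbitrary rules.

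\begin{definition}
The \emph{sample complexity} $m_\varphi(f,\cP)$ is the least $m\geq1$ such that $\MDL^\varphi$ succeeds with probability at least $1-\delta$ for every dataset size $m'\geq m$.
\end{definition}

It is bounded by Occam's razor \citep{behw}.

\begin{restatable}{proposition}{occam}\label{prop:occam}
For every interpreter $\varphi$ and every learning problem $(f,\cP)$,
\[
m_\varphi(f,\cP)\leq B_\varphi(f):=\frac1\epsilon\Bigl(\ln\frac1\delta+\abs{f}_\varphi+2\Bigr).
\]
\end{restatable}

\section{Sample efficiency gains}\label{sec:gains}
\begin{definition}
The \emph{gain} and the \emph{certified gain} of $\varphi$ over $\psi$ are
\[
G^d_{\varphi\to\psi}(\epsilon,\delta,n)=\sup\frac{m_\psi(f,\cP)}{m_\varphi(f,\cP)},
\qquad
\tilde G^d_{\varphi\to\psi}(\epsilon,\delta,n)=\sup\frac{m_\psi(f,\cP)}{B_\varphi(f)},
\]
where both suprema range over the learning problems on $\B^n$ with $\abs{f}_\varphi\leq n^d$.
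\end{definition}

Proposition \ref{prop:occam} gives $\tilde G\leq G$. The original definition leaves the two numerical constants in $B_\varphi$ unspecified; changing them changes $\tilde G$ by a bounded factor.

The proofs estimate a single quantity, the number of examples that circuits need under the worst distribution:
\[
M(f)=\max_{\cP}\,m_\C(f,\cP).
\]
Proposition \ref{prop:occam} shows that the maximum exists and that
\begin{equation}\label{eq:upper}
M(f)=O\bigl(s(f)\log(n+s(f))\bigr).
\end{equation}
In the other direction, suppose that one fixed description computes $f_n\in H^n$ under $\varphi$ for all large $n$. Then $B_\varphi(f_n)=O(1)$, and eventually $\abs{f_n}_\varphi\leq n^d$. Hence
\begin{equation}\label{eq:lower}
G^d_{\varphi\to\C}(\epsilon,\delta,n)\geq\tilde G^d_{\varphi\to\C}(\epsilon,\delta,n)=\Omega(M(f_n)).
\end{equation}

\section{Main results: the comparison reproved}\label{sec:main}
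Theorems \ref{thm:const} to \ref{thm:pnp} together contain the main result of \citet{pjd}. After each statement we identify the part that it implies.

\subsection{Certified gains of circuits are bounded}
\begin{restatable}{theorem}{constgain}\label{thm:const}
There is a constant $q$ such that $\tilde G^d_{\C\to\U}(\epsilon,\delta,n)\leq q$ for all $\epsilon,\delta,d,n$.
\end{restatable}
This is their Theorem 11. Its proof, by the invariance of Kolmogorov complexity, was already immediate and we keep it.

\subsection{Gains of Turing machines are exponential}
\begin{restatable}{theorem}{expgain}\label{thm:exp}
For all $\epsilon,\delta,d$, we have $G^d_{\U\to\C}(\epsilon,\delta,n)\in\Theta(2^n)$.
\end{restatable}
Their Theorem 12 gives $\Omega(2^n/n)$. It counts the functions close to a short circuit, converts lengths into sizes, and converts sizes into examples. We use instead the self-referential target of \citet{solo}: the function on which the learner does worst. The argument never looks inside a circuit.

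\subsection{Gains of polynomial-time Turing machines are at most polynomial}
\begin{restatable}{theorem}{polygain}\label{thm:poly}
For all $\epsilon,\delta,c,d$, we have $G^d_{\U^c\to\C}(\epsilon,\delta,n)\in O(n^c\log^2n)$.
\end{restatable}
Their Theorem 13 gives this bound for $\tilde G$. It builds a new machine for each program and tracks its number of rules through the simulation of \citet{schnorr}. We turn only the fixed machine $\U^c$ into a circuit. The length of the program then plays no role, which is why the bound holds for $G$.

\subsection{Gains of polynomial-time Turing machines are at least linear}
\begin{restatable}{theorem}{lingain}\label{thm:lin}
For all $\epsilon,\delta,d$ and all $c\geq2$, we have $G^d_{\U^c\to\C}(\epsilon,\delta,n)\in\Omega(n)$.
\end{restatable}
Their Theorem 14 gives $\Omega(n^{1-\gamma})$ for every $\gamma>0$, using parity and the compiled decision tree. We use the OR function and construct no interpolating circuit. It suffices to note that a smallest circuit cannot read two variables that agree on the whole dataset.

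\subsection{When are the gains superlinear?}
\subsubsection{From certified gains to circuit lower bounds}
The language $\mathrm{Eval}_c=\{0^{\abs{x}}1xh:\ \U^c(h,x)=1\}$ belongs to $\mathbf{P}$.
\begin{restatable}{theorem}{barrier}\label{thm:barrier}
If $\tilde G^d_{\U^c\to\C}(\epsilon,\delta,n)\notin O(n^{1+\gamma})$ for some $\epsilon,\delta,c,d$ and $\gamma>0$, then $\mathrm{Eval}_c$ has no circuits of size $O(N^{1+\tau})$ on inputs of length $N$, where $\tau=\gamma/(2d)$.
\end{restatable}
This is their Theorem 15 with an explicit exponent, and the choice of language is theirs. We argue in the contrapositive, where one inequality covers all program lengths at once. The subsequences, the partition by growth rate and the case analysis disappear.

\subsubsection{From circuit lower bounds to gains}
Let $\mathbf{E}$ be the class of languages decidable in time $2^{O(k)}$ on inputs of length $k$. We write $g_k$ for the restriction of a language $g$ to $\B^k$.
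\begin{restatable}{theorem}{hardgain}\label{thm:hard}
Suppose that there are $g\in\mathbf{E}$ and $\iota>0$ with $s(g_k)\geq2^{\iota k}$ for all large $k$. Then for every $\gamma>0$ there is a $c$ such that, for all $\epsilon,\delta,d$,
\[
G^d_{\U^c\to\C}(\epsilon,\delta,n)\geq\tilde G^d_{\U^c\to\C}(\epsilon,\delta,n)\in\Omega(n^{1+\gamma}).
\]
\end{restatable}
Their Theorem 17 gives this for some $\epsilon$ and $\delta$. We keep its padding step and drop the hardness amplification. The function is left as it is, and a few lines of boosting supply a hard distribution.

\subsubsection{If the gains stay nearly linear}
\begin{restatable}{theorem}{pnp}\label{thm:pnp}
If $\tilde G^d_{\U^c\to\C}(\epsilon,\delta,n)\in O(n^{1+\gamma})$ for all $\epsilon,\delta,c,d$ and all $\gamma>0$, then $\mathbf{P}\neq\mathbf{NP}$.
\end{restatable}
Their Theorem 16 is the same statement for $G$, and follows because $\tilde G\leq G$. We deduce Theorem \ref{thm:pnp} from Theorem \ref{thm:hard}, so the result of \citet{psv} is no longer needed.

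\subsubsection{A complement: gains that are not certified}
Theorems \ref{thm:barrier} to \ref{thm:pnp} tie the growth of $\tilde G$ to open problems. \citet{pjd} also ask whether $G$ itself is superlinear. The argument of Theorem \ref{thm:lin} can be extended to answer this.
\begin{restatable}{theorem}{uncond}\label{thm:uncond}
For every $k\in\mathbb{N}^+$ there are $c,d$ such that $G^d_{\U^c\to\C}(\epsilon,\delta,n)\in\Omega(n^k)$ for all $\epsilon,\delta$.
\end{restatable}
In particular, the hypothesis of their Theorem 16 never holds, which is why we stated Theorem \ref{thm:pnp} for $\tilde G$. The gain in Theorem \ref{thm:uncond} comes from a threshold effect: the two learners have nearly the same error, on opposite sides of $\epsilon$. It says nothing about $\tilde G$ and yields no circuit lower bound.

\section{Conclusion}
The comparison of Turing machines and circuits reduces to estimates of $M(f)$. The lower bounds come from choosing the target or the distribution against the learner. The upper bounds for $\U^c$ come from fixing the program in a circuit for the interpreter.

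Whether $\tilde G_{\U^c\to\C}$ is superlinear remains open, and by Theorems \ref{thm:barrier} and \ref{thm:pnp} either answer would settle a major problem. We also leave open whether Theorem \ref{thm:const} holds for $G$.

\begin{thebibliography}{99}
\bibitem[Alon et~al.(1992)]{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms}, 3(3):289--304, 1992.

\bibitem[Arora and Barak(2009)]{ab} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem[Blumer et~al.(1987)]{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Ehrenfeucht et~al.(1989)]{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3):247--261, 1989.

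\bibitem[Freund and Schapire(1997)]{fs} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Kannan(1982)]{kannan} R.~Kannan. Circuit-size lower bounds and non-reducibility to sparse sets. \emph{Information and Control}, 55:40--56, 1982.

\bibitem[Lipton and Young(1994)]{ly} R.~Lipton and N.~Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994. arXiv:cs/0205035.

\bibitem[Manoj and Srebro(2023)]{ms} N.~S.~Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

\bibitem[Pavan et~al.(2006)]{psv} A.~Pavan, R.~Santhanam and N.~V.~Vinodchandran. Some results on average-case hardness within the polynomial hierarchy. In \emph{FSTTCS}, 2006.

\bibitem[Pinon et~al.(2022)]{pjd} B.~Pinon, R.~Jungers and J.-C.~Delvenne. PAC-learning gains of Turing machines over circuits and neural networks. \emph{Physica D: Nonlinear Phenomena}, 2022. arXiv:2103.12686. Theorem numbers refer to the arXiv version dated June 2022.

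\bibitem[Pippenger and Fischer(1979)]{pf} N.~Pippenger and M.~Fischer. Relations among complexity measures. \emph{Journal of the ACM}, 26(2):361--381, 1979.

\bibitem[Schapire(1990)]{schapire} R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5:197--227, 1990.

\bibitem[Schnorr(1976)]{schnorr} C.-P.~Schnorr. The network complexity and the Turing machine complexity of finite functions. \emph{Acta Informatica}, 7:95--107, 1976.

\bibitem[Shoup(1990)]{shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 54:435--447, 1990.

\bibitem[Soloveichik(2008)]{solo} D.~Soloveichik. Statistical learning of arbitrary computable classifiers. arXiv:0806.3537, 2008.
\end{thebibliography}

\newpage
\appendix

\section{Main proofs}\label{app:main}

\occam*
\begin{proof}[Proof of Proposition \ref{prop:occam}]
The learner selects one of fewer than $2^{\abs{f}_\varphi+1}$ descriptions. Each one with error above $\epsilon$ fits $m$ examples with probability at most $e^{-\epsilon m}$. The failure probability is therefore at most $\delta$ once $\epsilon m\geq\ln(1/\delta)+\abs{f}_\varphi+1$. Rounding this threshold up to an integer adds less than $1/\epsilon$.
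\end{proof}

\constgain*
\begin{proof}[Proof of Theorem \ref{thm:const}]
Prefixing a circuit description with $E(\C)$ gives $\abs{f}_\U\leq\abs{f}_\C+K$, where $K=\abs{E(\C)}$. Thus $m_\U(f,\cP)\leq B_\U(f)\leq(1+K/2)B_\C(f)$.
\end{proof}

\expgain*
\begin{proof}[Proof of Theorem \ref{thm:exp}]
Fix a rational $\eta\in(0,1/2-\epsilon]$, and let $N=2^n$ and $m=\lfloor\eta N\rfloor$. Let $p(f)$ be the probability that $\MDL^\C$, given $m$ uniform examples of $f$, errs on at most $(1/2-\eta)N$ points.

Draw $f$ uniformly from $H^n$. Given the dataset, the errors at unseen points are independent fair coins. Their number has mean at least $(1-\eta)N/2$ and variance at most $N/4$. By Chebyshev's inequality, the average of $p(f)$ is at most $1/(\eta^2N)$.

Let $f_n$ be the lexicographically first minimizer of $p$. One program computes every $f_n$, by running the learner on all targets and all datasets of size $m$. For large $n$ we have $p(f_n)<1-\delta$, so $M(f_n)>m$, and \eqref{eq:lower} gives the lower bound.

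For the upper bound, the union bound of Proposition \ref{prop:occam}, taken over the $2^N$ functions in $H^n$, gives $M(f)=O(N)$ for every $f$.
\end{proof}

\begin{remark}
If ties are broken by a non-computable rule, the counting argument of \citet{pjd} still gives their bound $\Omega(2^n/n)$, as follows. Any $m$ examples are fitted with at most $8m-5$ vertices, by induction: use a constant if all labels agree, and otherwise split on a non-constant variable and use $(\neg x_i\wedge C_0)\vee(x_i\wedge C_1)$. For $m=\lfloor\alpha N/n\rfloor$ there are $2^{O(\alpha N)}$ such circuits. By Hoeffding's inequality, each errs on at most $(1/2-\eta)N$ points of a random $f$ with probability at most $e^{-2\eta^2N}$. For a small rational $\alpha>0$ some $f$ defeats them all, and we take the first one as $f_n$.
\end{remark}

\polygain*
\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $f=\U^c(h,\cdot)$. The machine $\U^c$ halts within $t=O(n^c)$ steps, and $t$ steps of a fixed machine are simulated by a circuit of size $O(t\log t)$. With $h$ fixed, each tape cell initially holds a constant or a bit of $x$. Hence $s(f)=O(n^c\log n)$, whatever the length of $h$. The theorem follows from \eqref{eq:upper} and $m_{\U^c}\geq1$.

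The simulation is due to \citet{pf}; here is a proof. Encode each cell, with a mark for the head, by $O(1)$ bits, and let halting states idle. We build a circuit $S_j$ that receives the state and, for each tape, a window $[-2^{j+1},2^{j+1}]$ whose head lies in $[-2^j,2^j]$. It returns the state and the windows $2^j$ steps later. The circuit $S_0$ has constant size.

The circuit $S_{j+1}$ does the following twice. On each tape it picks a centre in $\{0,\pm2^{j+1}\}$ within $2^j$ of the head, applies $S_j$ to the windows around these centres, and copies the result back. Such centres exist because, both times, each head is within $3\cdot2^j$ of $0$. Picking and copying take $O(2^j)$ gates. Thus $\abs{S_{j+1}}\leq2\abs{S_j}+O(2^j)$, and $\abs{S_j}=O((j+1)2^j)$. Take $j=\lceil\log_2t\rceil$.
\end{proof}

\lingain*
\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $f_n$ be the OR of $n$ bits. It is computable in linear time, so \eqref{eq:lower} applies for $c\geq2$. Give mass $1/2$ to the zero vector and mass $1/(2n)$ to each unit vector $e_i$.

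In any dataset of size $m$, at least $n-m$ variables are always $0$. The selected circuit $C$ reads at most one of them, since merging the input vertices of two would give a smaller consistent circuit. So $C(e_i)=C(0)$ for at least $n-m-1$ indices $i$, whereas $f_n(e_i)\neq f_n(0)$.

The circuit therefore errs either at $0$ or at all these $e_i$, and its error is at least $(n-m-1)/(2n)$. Success thus requires $m\geq(1-2\epsilon)n-1$, and $M(f_n)=\Omega(n)$.
\end{proof}

\barrier*
\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Suppose that $\mathrm{Eval}_c$ has such circuits. Let $f\in H^n$ have a shortest description $h$ under $\U^c$, of length $L\leq n^d$. Put $N=2n+1+L$, so that $N\leq3n(L+1)$ and $N\leq4n^d$. Fixing every input except $x$ in the circuit for length $N$ gives
\[
s(f)=O(N\cdot N^\tau)=O\bigl(n(L+1)\cdot n^{d\tau}\bigr)=O\bigl((L+1)\,n^{1+\gamma/2}\bigr).
\]
This is polynomial in $n$, so \eqref{eq:upper} gives $M(f)=O((L+1)\,n^{1+\gamma/2}\log n)$. Dividing by $B_{\U^c}(f)\geq L+1$ gives $\tilde G^d_{\U^c\to\C}(\epsilon,\delta,n)\in O(n^{1+\gamma})$.
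\end{proof}

\hardgain*

\begin{proposition}\label{prop:boost}
Every $f\in H^n$ satisfies $s(f)=O(n^2M(f))$.
\end{proposition}
\begin{proof}
Write $M=M(f)$. Any $M$ examples are fitted by a circuit of size $O(nM)$ that compares its input with each positive example. The circuit that the learner selects is no larger, and it succeeds with positive probability. So under every distribution, some circuit of size $O(nM)$ has error at most $\epsilon$.

We now reweight as in \citet{fs}. Let $\lambda=1/(2\epsilon)>1$, and give each point of $\B^n$ weight $1$. In each round, take such a circuit for the distribution proportional to the weights, and multiply the weights by $\lambda^2$ where it errs. The total weight grows by a factor of at most
\[
\rho=1+(\lambda^2-1)\epsilon=1+(\lambda-1)(1/2+\epsilon)<\lambda.
\]
After a suitable odd number $T=O(n)$ of rounds, it is at most $2^n\rho^T<\lambda^T$. A point on which at least $T/2$ of the circuits err would alone have weight at least $\lambda^T$. Hence the majority of the $T$ circuits equals $f$ everywhere.

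The majority costs $O(T^2)$ gates: sort the $T$ bits with comparators $(a,b)\mapsto(a\wedge b,a\vee b)$ and take the middle one. The total size is $O(TnM+T^2)=O(n^2M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix an integer $a\geq(3+\gamma)/\iota$. For large $n$, let $k=a\lceil\log_2n\rceil$ and $f_n(x)=g_k(x_1,\dots,x_k)$. One polynomial-time machine computes all the $f_n$, so \eqref{eq:lower} applies for some $c$. Replacing the unused variables by $x_1$ shows that $s(f_n)\geq s(g_k)\geq n^{3+\gamma}$. Proposition \ref{prop:boost} gives $M(f_n)=\Omega(n^{1+\gamma})$.
\end{proof}

\pnp*
\begin{proof}[Proof of Theorem \ref{thm:pnp}]
Suppose that $\mathbf{P}=\mathbf{NP}$. We use the standard search for a hard truth table, which goes back to \citet{kannan}. Call a string of length $N=2^k$ \emph{hard} if it is not the truth table of a circuit of size at most $\sqrt N$. There are $2^{O(\sqrt N\log N)}$ such circuits, so hard strings exist for all large $k$.

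Not being hard is an $\mathbf{NP}$ property, so hardness is decidable in polynomial time. Given $1^N$ and a prefix, the existence of a hard extension is then an $\mathbf{NP}$ property, and is also decidable in polynomial time. We can therefore build the first hard string bit by bit, in time $N^{O(1)}=2^{O(k)}$.

These strings are the truth tables of a language $g\in\mathbf{E}$ with $s(g_k)\geq2^{k/2}$ for large $k$. Theorem \ref{thm:hard} gives $\tilde G^d_{\U^c\to\C}(\epsilon,\delta,n)\in\Omega(n^2)$ for some $c$, which contradicts the hypothesis for $\gamma=1/2$.
\end{proof}

This completes the proof of the comparison.

\section{Superlinear gains without assumptions}\label{app:extra}
We combine the OR problem with a random table that keeps the error of both learners just below $\epsilon$. A few rare unit vectors then decide which learner succeeds. Circuits miss them, as in Theorem \ref{thm:lin}. A shortest program spends almost all its length on the table, and has too little left to single them out.

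The idea of fitting random labels with about one bit each, through a seeded hash function, appears in \citet{ms}. To do so in polynomial time we use the small-bias family of \citet{aghp}. We also use that an irreducible polynomial of degree $r$ over $\mathbb{F}_2$ can be found deterministically in time $r^{O(1)}$ \citep{shoup}.

\uncond*
\begin{proof}[Proof of Theorem \ref{thm:uncond}]
Let $n$ be large, $r=\lfloor n/4\rfloor$, $N=n^{2k+8}$ and $\mu=n^{-k-3}$. We call a probability \emph{negligible} if it is $2^{-\Omega(n)}$.

\emph{The learning problem.} Write an input as $(x,z)\in\B^{2r}\times\B^{2r}$. The remaining bits are ignored by the target and are $0$ in all examples. Draw, independently and uniformly, points $x^1,\dots,x^N\in\B^{2r}$, labels $y_1,\dots,y_N\in\B$, and an $r$-element set $Z\subset\{1,\dots,2r\}$. We condition on the points being distinct and non-zero, which changes all probabilities negligibly.

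Let $f(x,z)=1$ exactly when $z\neq0$, or $x=x^i$ for some $i$ with $y_i=1$. Storing the table gives $\abs{f}_{\U^c}\leq n^d$ when $c$ and $d$ are large in terms of $k$. The distribution $\cP$ is uniform within each of three groups:
\begin{itemize}
\item the \emph{table points} $(x^i,0)$, of total mass $2\epsilon-\mu$;
\item the \emph{rare points} $(0,e_j)$ with $j\in Z$, of total mass $\mu$;
\item the \emph{frequent points} $(0,0)$ and $(0,e_j)$ with $j\notin Z$, of total mass $1-2\epsilon$.
\end{itemize}

Fix a dataset size $m\geq n^2$, and take probabilities over both the problem and the dataset. The set $I$ of indices of the sampled table points is independent of the problem. Condition on $I$, and let $t=\abs{I}$. Except with negligible probability, every frequent point is sampled, and each learner errs on $(N-t)/2\pm\sqrt{nN}$ table points, by Hoeffding's inequality for the unseen labels. Since $\sqrt{n/N}=o(\mu)$, the table contributes
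\begin{equation}\label{eq:table}
(\epsilon-\mu/2)(1-t/N)\pm o(\mu)
\end{equation}
to the error of each learner.

\emph{Circuits fail for $m=n^{k+2}$.} Here $t/N=o(\mu)$, and with probability at least $1-1/n$ no rare point is sampled. As in Theorem \ref{thm:lin}, the selected circuit then reads at most one $z_j$ with $j\in Z$. It outputs $0$ at $(0,0)$, so it errs on at least $r-1$ rare points. By \eqref{eq:table}, its error is at least $\epsilon+\mu/2-o(\mu)>\epsilon$.

\emph{A short program fits the dataset.} Let $\ell=\lfloor r/8\rfloor$ and $D=t+\ell$. Read $x$ as a pair $(a,b)$ of elements of $\mathbb{F}_{2^r}\cong\mathbb{F}_2^r$. For $w\in\mathbb{F}_2[X]$ of degree less than $D$, let $h_w(x)=\langle w(a),b\rangle\in\mathbb{F}_2$. A non-zero $w$ has fewer than $D$ roots, so $h_w$ vanishes at a uniform $x$ with probability at most $(1+D2^{-r})/2$.

For independent uniform $x^i$, the kernel of the linear map $w\mapsto(h_w(x^i))_{i\in I}$ thus has expected size at most
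\[
1+2^\ell(1+D2^{-r})^t=2^\ell(1+2^{-\Omega(n)}).
\]
Its size is always at least $2^\ell$, and is at least $2^{\ell+1}$ if the map is not onto. So the map is onto except with negligible probability. For a suitable $w$, the program that returns $1$ if $z\neq0$ and $h_w(x)$ otherwise then fits the dataset. It has length $D+O(1)$, and it respects the clock when $c$ is large in terms of $k$.

\emph{Programs succeed for each $m\geq n^2$.} Fix a program that fails to output $1$ on $(0,e_j)$ for more than $r/4$ indices $j$. It fits the sampled table points with probability at most $2^{-t}$ over the labels. It fits the frequent points only if all these indices lie in $Z$, an independent event of probability at most $2^{-r/4}$. The union bound over programs of length at most $D+O(1)$ gives the negligible probability $O(2^{\ell-r/4})$. Outside the negligible events above, the selected program therefore errs on at most a quarter of the rare points. By \eqref{eq:table}, its error is at most $\epsilon-\mu/4+o(\mu)<\epsilon$.

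\emph{Fixing the problem.} Add the success probability of $\MDL^\C$ at $m=n^{k+2}$ to the failure probabilities of $\MDL^{\U^c}$ at all sizes $n^2\leq m\leq n^{d+1}$. Our estimates are uniform in $m$, so this sum has average $O(1/n)$ over the random problem. For some problem it is thus less than $\min\{\delta,1-\delta\}$. Proposition \ref{prop:occam} covers the sizes $m>n^{d+1}$. For this problem, $m_\C(f,\cP)>n^{k+2}$ and $m_{\U^c}(f,\cP)\leq n^2$.
\end{proof}

\end{document}
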